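# An Approximation Scheme for Adaptive Stochastic Maximization with Matroid and Gross Substitutes Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy probes at most $k$ of $n$ independent random weights, one at a time, and is paid a submodular function of what it finds. We give a polynomial-time approximation scheme for the optimal adaptive policy when this function has the form $f(x)=\max_T\{v(T)+\sum_{i\in T}x_i\}$. This covers the maximum weight of an independent set in an arbitrary matroid, and every gross substitutes valuation on items that may fail. The distributions are given by explicit finite supports, and $f$ by a value oracle. The policy is randomized and never exceeds its budget. The best ratio previously known to us for this class is $1-1/e$. We also show that the non-adaptive problem has no approximation scheme unless P = NP, already for graphic matroids.

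## 1 Introduction

Many decisions have two stages: we first find out what some of our options are worth, and then use the best feasible combination of them. A firm interviews candidates and assigns some of them to open positions. A network operator tests links and builds a forest from the good ones. If $x_i$ is the worth of option $i$, the second stage yields

$$f(x)=\max_{T\subseteq[n]}\Big\{v(T)+\sum_{i\in T}x_i\Big\},\tag{1}$$

where $v(T)$ records how the options in $T$ interact and equals $-\infty$ if $T$ is infeasible. We call such an $f$ a *selection function*. It is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Submodularity expresses that the options are substitutes [3].

The first stage is then an instance of the stochastic submodular maximization problem of Asadpour, Nazerzadeh and Saberi [2]. They proved that the adaptive greedy policy earns a $1-1/e$ fraction of the adaptive optimum, and that some non-adaptive policy does too. The second bound is tight [1]. Thus adaptivity can increase the value by 58%, yet the guarantee for the efficient adaptive policy captures none of this increase.

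For general submodular functions no improvement is possible, because maximum coverage is hard even without randomness [8]. That obstacle says nothing about the difficulty of adapting. For submodular selection functions the deterministic problem is easy, and adaptivity still has its full value. We ask whether an efficient policy can collect that value.

**Our Results:** It can. For every fixed $\varepsilon>0$ and every submodular selection function, a randomized polynomial-time policy makes at most $k$ probes and earns a $1-\varepsilon$ fraction of the adaptive optimum in expectation (Theorem 4). The weights are independent, with arbitrary explicitly given finite distributions. In the matroid case there is no restriction on the matroid or its rank. The exponent of the running time grows like a tower in $1/\varepsilon$, so the result determines the approximability of the problem but does not give a practical method.

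The proof separates small weights from large ones. In Section 3 we treat small weights. If probes carry a price and there is no budget, an index rule is optimal. We show that raising the price once, at a suitable stopping time, makes this rule spend almost exactly a prescribed budget.

In Section 4 we treat large weights, which are rare and to which no law of large numbers applies. We confine their interactions to a *core* of elements whose small weights are almost worthless. We cut the core into blocks of nearly interchangeable elements and show that a policy may as well probe whole blocks. Only a constant number of blocks fit in the budget, so dynamic programming applies.

In Section 5 we prove that the best non-adaptive policy is NP-hard to approximate within some constant factor, even for graphic matroids with identically distributed 0/1 weights. In this class, therefore, the adaptive optimum is easier to approximate than the non-adaptive one.

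### 1.1 Related Work

The closest results concern ProbeMax, where $f(x)=\max_i x_i$. Fu, Li and Xu [9] gave an approximation scheme for its adaptive version, and for the sum of a constant number of largest weights. Segev and Singla [15] obtained efficient schemes for ProbeMax. These methods summarize the observed weights by a state with a constant number of possible values. A general matroid has no such summary. Epstein and Ma [7] gave guarantees for uniform matroids that improve with the rank, and Liu [12] gave non-adaptive schemes for sums of largest weights. For arbitrary matroids we know of no ratio better than the $1-1/e$ of [1, 2].

Several of our tools have earlier sources. The index rule is Weitzman's [17], and its analysis by capped weights follows Kleinberg, Waggoner and Weyl [11] and Singla [16]. Those papers charge for probes and impose no budget. Policies that probe in blocks appear in [5, 9]. Our construction of blocks is modeled on the stable regularity lemma of Malliaris and Shelah [13]. Lemma 1 restates known properties of gross substitutes [10, 14] in the form we need.

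## 2 Problem Definition

Each element $i\in[n]$ has a weight $X_i\ge0$. The weights are independent, and their finite distributions are listed in the input. A submodular selection function $f:\mathbb R_+^n\to\mathbb R_+$, with $v(\emptyset)$ finite, is given by a value oracle.

For a vector $x$ and a set $S$, let $x_S$ be $x$ with the coordinates outside $S$ set to zero, and let $x(S)=\sum_{i\in S}x_i$. We write $e_i$ for a unit vector, $\mathbf 1_S$ for an indicator vector, and $t_+=\max(t,0)$.

An *adaptive policy* probes at most $k\le n$ distinct elements and sees each weight before choosing the next element. If it probes the set $S$, it earns $f(X_S)$. Let OPT be the largest expected earning of such a policy. A *non-adaptive policy* is a fixed set $S$. Policies may toss coins. In particular, extra information about a probed element that is independent of the other elements is of no use, since the policy could sample it.

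Two special cases motivate the model.

- **Matroids.** Let $v$ be $0$ on the independent sets of a matroid and $-\infty$ elsewhere. Then $f(X_S)$ is the maximum weight of an independent set of probed elements.
- **Gross substitutes.** Let $u$ be a monotone gross substitutes valuation with $u(\emptyset)=0$, and let item $i$ work with probability $p_i$. Put $v(T)=u(T)-\sum_{i\in T}u(\{i\})$. Let $X_i=u(\{i\})$ if $i$ works and $X_i=0$ otherwise. Then $f(X_S)$ is the $u$-value of the working items of $S$.

In both cases $f$ is submodular and is evaluated by the greedy algorithm [3, 14].

### 2.1 An Example: Partition Matroids

The following instance, essentially from [1], shows why the usual benchmarks do not suffice. There are $m$ large groups of elements. Each weight is $1$ with probability $1/M$ and $0$ otherwise, where $M$ is large. The function $f$ adds up the largest weight in each group, and $k=mM$.

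If $m$ is large, probing each group until its first success earns $(1-o(1))m$. A non-adaptive policy earns only about $(1-1/e)m$. If $m=1$, every policy earns at most about $1-1/e$, while a policy that obeys the budget only in expectation earns almost $1$. So non-adaptive policies can be too weak, and an expected budget too generous, each by a factor $e/(e-1)$. A general instance contains both effects, possibly on the same elements.

### 2.2 Thresholds

By (1), $f$ is monotone and convex, and $f(x)\le f(y)+\sum_i(x_i-y_i)_+$. Submodularity and monotonicity give

$$f(x'\vee y)-f(x')\le f(x\vee y)-f(x)\qquad\text{whenever }x\le x'.\tag{2}$$

In particular, $f(x\vee y)\le f(x)+f(y)$.

**Lemma 1.** *There are thresholds $\theta_i(x)\in[x_i,\infty]$ such that $f(x\vee te_i)-f(x)=(t-\theta_i(x))_+$ for all $t\ge0$. They have the following properties.*

*(a) Each $\theta_i$ is non-decreasing. If $y_j\le\theta_j(x)$ for all $j$, then $f(x\vee y)=f(x)$ and $\theta_i(x\vee y)=\theta_i(x)$.*

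*(b) $\theta_i(x\vee y)\le\theta_i(x)+\max_j(y_j-\theta_j(x))_+$.*

*(c) If $f(0)=0$ and all entries of $y$ are at most $a$, then $f(x\vee y)\ge f(x)+f(y)-a\,|\mathrm{supp}\,x|$.*

*Proof.* Write $f(x)=\max\{A(x),\,x_i+B(x)\}$, where the first term is the maximum in (1) over sets without $i$ and the second is the maximum over sets with $i$. Take $\theta_i=\max\{x_i,A-B\}$. Part (a) follows from (2).

We next show that $\theta_i$ is 1-Lipschitz in the maximum norm, unless it is identically infinite. It is continuous and piecewise linear, so it suffices to show that its gradient has $\ell_1$-norm at most $1$ at generic points. Take a positive $x$ with $x_i\ne A-B$ at which $A$ and $B$ have unique maximizers $T$ and $T'$.

If $x_i>A-B$, the gradient is $e_i$. Otherwise it is $\mathbf 1_T-\mathbf 1_{T'\setminus\{i\}}$. This vector is nonnegative by (a), so it equals $\mathbf 1_{T\setminus T'}$. Suppose that $T\setminus T'$ contains two elements $j,l$. For small $\alpha>0$, let $z$ be $x$ with coordinate $i$ raised to $A-B+\alpha$. Then

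$$f(z)=f(z+\alpha e_j)=f(z+\alpha e_l)=A+\alpha,\qquad f(z+\alpha e_j+\alpha e_l)=A+2\alpha,$$

which contradicts submodularity.

For (b), let $g=\max_j(y_j-\theta_j(x))_+$ and $y'_j=(y_j-g)_+$. By (a), $\theta_i(x\vee y')=\theta_i(x)$. The vectors $x\vee y$ and $x\vee y'$ differ by at most $g$ in each coordinate, so (b) follows.

For (c), insert the entries of $x$ one at a time, once starting from $0$ and once starting from $y$. By (b), each threshold in the second process exceeds the corresponding one in the first by at most $a$. ∎

From now on $1/\varepsilon$ is an integer, at least $10$, and $O(\cdot)$ hides absolute constants only.

## 3 A Near-Optimal Policy for Small Weights

In this section $f(0)=0$ and $k\ge1/\varepsilon$. The weights are called $Z_i$ and lie in $[0,a]$, where $a\le\varepsilon^8$. Probing $i$ also pays a fixed bonus $h_i\ge0$, which will later stand for the large part of its weight. We assume that $\mathbb E Z_i+h_i\le1/k$ and write

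$$\mathrm{val}(S)=f(Z_S)+h(S).$$

**Theorem 2.** *There is a non-decreasing, $(1/k)$-Lipschitz function $\psi:\mathbb R\to\mathbb R$, with $\psi(m)\le m/k$ for all $m$ and $\psi(0)=0$, that can be estimated within $\varepsilon$ in randomized polynomial time and satisfies the following.*

*(i) Every policy with at most $k$ probes has $\mathbb E\,\mathrm{val}(S)\le\mathbb E\,\psi(|S|)+O(\varepsilon)$.*

*(ii) For every integer $0\le m\le k$, a polynomial-time policy with at most $m$ probes has $\mathbb E\,\mathrm{val}(S)\ge\psi(m)-O(\varepsilon)$.*

We first study the problem in which each probe has a price $\lambda\ge0$. Define

$$\sigma_i(\lambda)=\min\{\sigma\ge0:\ \mathbb E(Z_i-\sigma)_+\le(\lambda-h_i)_+\},\qquad Y_i(\lambda)=\min\{Z_i,\sigma_i(\lambda)\},$$

$$D_i(\lambda)=(Z_i-\sigma_i(\lambda))_+-\mathbb E(Z_i-\sigma_i(\lambda))_+,$$

$$\Lambda_S(\lambda)=f(Z_S\vee Y(\lambda))+h(S)+\sum_{i\notin S}(h_i-\lambda)_+.$$

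Suppose that $S$ has been probed. The *index rule at price $\lambda$* next probes an element $i\notin S$ with $h_i>\lambda$, if there is one. Otherwise it probes an element $i\notin S$ that maximizes $\sigma_i(\lambda)-\theta_i(Z_S)$, provided that this maximum is positive. Otherwise it stops.

**Lemma 3.** *The following hold for every realization of the weights.*

*(a) For $i\notin S$, we have $\Lambda_{S+i}(\lambda)-\Lambda_S(\lambda)\le\lambda+D_i(\lambda)$, with equality if the index rule at $\lambda$ chooses $i$.*

*(b) $\mathrm{val}(S)\le\Lambda_S(\lambda)$, with equality if the index rule at $\lambda$ stops at $S$.*

*(c) If $\lambda\le\lambda'$, then $\Lambda_S(\lambda)-\Lambda_S(\lambda')$ is nonnegative and does not increase as $S$ grows.*

*Proof.* The increment in (a) equals

$$\big(Z_i-\theta_i(Z_S\vee Y(\lambda))\big)_++\min\{h_i,\lambda\}.\tag{3}$$

The threshold here is at least $Y_i$, so the first term is at most $(Z_i-\sigma_i)_+$. Also $\mathbb E(Z_i-\sigma_i)_++\min\{h_i,\lambda\}\le\lambda$. This gives the inequality.

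If $h_i>\lambda$, then $Z_i\le\sigma_i$ always, and both bounds are tight. If the rule chooses $i$ by its index, then $\sigma_i>0$, so the second bound is tight by continuity. Moreover, $Y_j-\theta_j(Z_S)\le\sigma_i-\theta_i(Z_S)$ for all $j$. Lemma 1(b) gives $\theta_i(Z_S\vee Y)\le\sigma_i$, so the first bound is tight too.

The inequality in (b) follows from monotonicity. When the rule stops, no unprobed element has $h_i>\lambda$, and $Y_j\le\theta_j(Z_S)$ for all $j$. Lemma 1(a) gives equality.

Finally, $Y(\lambda)$ is non-increasing in $\lambda$. Hence $\Lambda_S(\lambda)$ is non-increasing in $\lambda$ and (3) is non-decreasing in $\lambda$. This proves (c). ∎

Suppose that a policy continues from $S$ with $N$ more probes and ends at $S'$. Let $M(\lambda)=\sum_{i\in S'\setminus S}D_i(\lambda)$. By Lemma 3,

$$\mathrm{val}(S')\le\Lambda_S(\lambda)+\lambda N+M(\lambda),\quad\text{with equality for the index rule at }\lambda.\tag{4}$$

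Let $L_S(\lambda)$ be the expectation of $\Lambda_S(\lambda)$ given the history up to $S$, and let $L=L_\emptyset$. Conditioned on that history,

$$\mathbb E M(\lambda)=0,\qquad \mathbb E M(\lambda)^2\le\frac ak\,\mathbb E N,\qquad \mathrm{Var}\,\Lambda_S(\lambda)\le aL_S(\lambda).\tag{5}$$

The first two statements hold because $M$ is a stopped martingale and $\mathbb E Z_i^2\le a/k$. For the third, let $d_i$ be the decrease in $\Lambda_S$ when an unprobed $Y_i$ is set to zero. Then $0\le d_i\le a$, and $\sum_i d_i\le\Lambda_S$ by submodularity. The Efron–Stein inequality [6] bounds the variance by $\mathbb E\sum_i d_i^2$.

By (4), $L_S(\lambda)$ is the maximum of $\mathbb E[\mathrm{val}(S')-\lambda N]$ over all continuations. It is therefore convex and non-increasing in $\lambda$. Also $L(\lambda)=0$ for $\lambda\ge1/k$.

*Proof of Theorem 2.* Let $\Delta=\varepsilon^2/k$ and $\lambda_j=j\Delta$. Define

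$$\psi(m)=\min_{0\le j\le1/\varepsilon^2}\{L(\lambda_j)+\lambda_jm\}.$$

The listed properties of $\psi$ are immediate, and $L$ can be estimated by sampling. For $m\ge0$, allowing larger $j$ does not change the minimum.

**Part (i).** For $0\le m\le k$ the minimum is attained at a price with $L(\lambda_j)\le1$. For each such price, (4) gives

$$\mathrm{val}(S)\le L(\lambda_j)+\lambda_j|S|+|\Lambda_\emptyset(\lambda_j)-L(\lambda_j)|+|M(\lambda_j)|.$$

By (5), the last two terms, summed over all such $j$, have expectation at most $2\sqrt a\,(\varepsilon^{-2}+1)=O(\varepsilon)$.

**Part (ii): the policy.** Let $\lambda^*=\lambda_{j^*}$ attain $\psi(m)$, and let $\lambda^\circ=(\lambda^*-\Delta)_+$. Consider a run of the index rule at $\lambda^\circ$. Let $N^\circ$ be its length and $S_t$ the set of its first $t$ probes. Put

$$\rho_j(t)=\frac{L_{S_t}(\lambda_j)-L_{S_t}(\lambda_{j+1})}{\Delta}\ge0.$$

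This quantity forecasts how many more probes would be made at a price near $\lambda_j$. It has four properties.

- It is non-increasing in $j$, by convexity.
- It is a supermartingale in $t$, by Lemma 3(c).
- It satisfies $\rho_j(0)\le m$ for $j\ge j^*$, by the choice of $j^*$.
- It rises by at most $2a/\Delta$ in one step. Indeed, a probe changes each of the two conditional expectations of $f$ by at most $a$, and the bonus terms can only lower $\rho_j$.

Let $\tau_j$ be the first $t$ at which $t+\rho_j(t)\ge m$ or $t=N^\circ$. These stopping times are at most $m$ and non-decreasing in $j$. For $j\ge j^*$,

$$\min\{m,N^\circ\}\le\tau_j+\rho_j(\tau_j)\le m+1+2a/\Delta.\tag{6}$$

The policy draws $j$ uniformly from $\{j^*,\dots,j^*+1/\varepsilon-1\}$. It follows the index rule at $\lambda^\circ$ for $\tau_j$ steps, and then the index rule at $\lambda_{j+1}$. We first let the second stage run to its end, and call its length $N$.

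**The number of probes.** Apply (4) to the second stage, with $S=S_{\tau_j}$. Comparing the equality at $\lambda_{j+1}$ with the inequalities at $\lambda_j$ and $\lambda_{j+2}$ gives

$$\Delta N\le\Lambda_S(\lambda_j)-\Lambda_S(\lambda_{j+1})+M(\lambda_j)-M(\lambda_{j+1}),$$

$$\Delta N\ge\Lambda_S(\lambda_{j+1})-\Lambda_S(\lambda_{j+2})+M(\lambda_{j+1})-M(\lambda_{j+2}).$$

The first line gives $\mathbb EN\le\mathbb E\rho_j(\tau_j)\le m$. At each of the three prices, Lemma 3(a) gives

$$\mathbb EL_S(\lambda)\le L(\lambda)+\lambda m\le\psi(m)+(\lambda-\lambda^*)m\le2.$$

Hence, by (5),

$$\mathbb E\big(N-\rho_j(\tau_j)\big)_++\mathbb E\big(\rho_{j+1}(\tau_j)-N\big)_+=O(\sqrt a/\Delta)=O(\varepsilon k).\tag{7}$$

Together with (6), this shows that $\mathbb E(\tau_j+N-m)_+=O(\varepsilon k)$.

For the shortfall, apply optional stopping to $\rho_{j+1}$ between $\tau_j$ and $\tau_{j+1}$, and use the left side of (6) for $j+1$. We obtain

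$$m-\tau_j-\rho_{j+1}(\tau_j)\le\mathbb E\big[\tau_{j+1}-\tau_j+(m-N^\circ)_+\ \big|\ \text{history up to }\tau_j\big].$$

The differences $\tau_{j+1}-\tau_j$ are nonnegative and telescope, so their average over $j$ is at most $\varepsilon m$. With (7),

$$\mathbb E(m-\tau_j-N)_+\le O(\varepsilon k)+\mathbb E(m-N^\circ)_+.$$

We bound the last term when $j^*\ge1$. Put $u=L(\lambda^*)+\Delta m$. Then $u\le1$, and $u\le L(\lambda^\circ)$ by the choice of $j^*$. On the event $N^\circ<m$, applying (4) at $\lambda^\circ$ and at $\lambda^*$ gives

$$\Delta(m-N^\circ)\le\big(u-\Lambda_\emptyset(\lambda^\circ)\big)_++|\Lambda_\emptyset(\lambda^*)-L(\lambda^*)|+|M(\lambda^\circ)|+|M(\lambda^*)|,$$

where the martingales now run over the first $\min\{m,N^\circ\}$ steps. The first term is zero if $u=0$. Otherwise it is at most $\frac{u}{L(\lambda^\circ)}|L(\lambda^\circ)-\Lambda_\emptyset(\lambda^\circ)|$. By (5), each of the four terms has expectation at most $\sqrt a$. So $\mathbb E(m-N^\circ)_+=O(\varepsilon k)$.

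If $j^*=0$, then $\lambda^\circ=0$. In both cases, therefore, $\lambda^\circ\,\mathbb E(m-\tau_j-N)_+=O(\varepsilon)$.

**The value.** By Lemma 3(c), the first stage raises $\Lambda(\lambda_{j+1})$ at least as much as it raises $\Lambda(\lambda^\circ)$. The latter increase has expectation $\lambda^\circ\mathbb E\tau_j$. Using (4) for the second stage, the expected value is at least

$$\mathbb E\big[L(\lambda_{j+1})+\lambda^\circ(\tau_j+N)\big]\ge\psi(m)-\mathbb E(\lambda_{j+1}-\lambda^\circ)m-O(\varepsilon)=\psi(m)-O(\varepsilon).$$

Now cut the policy off after $m$ probes. Each probe adds at most $1/k$ in conditional expectation, so the loss is at most $\mathbb E(\tau_j+N-m)_+/k=O(\varepsilon)$.

**Computation.** Each $\rho_j(t)$ is the mean of a variable in $[0,2n/\Delta]$ that we can sample. Polynomially many samples estimate all of them within $1$, except with probability $\varepsilon\Delta/n$. Make the estimates non-increasing in $j$ by taking running minima, and define $\tau_j$ from them. Then (6) changes by at most $1$ on each side, the exceptional event contributes $O(\varepsilon)$, and the rest of the proof is unchanged. We try every value of $j^*$ and keep the policy that does best in simulation. ∎

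## 4 The Approximation Scheme

**Theorem 4.** *For every fixed $\varepsilon>0$ there is a randomized polynomial-time policy with the following guarantee. Given a budget $k$, independent nonnegative weights with explicit finite distributions, and a value oracle for a nonnegative submodular selection function, it makes at most $k$ probes and earns at least $(1-\varepsilon)\mathrm{OPT}$ in expectation.*

Call an instance *normalized* if $f(te_i)=t$ for all $i$ and $t\ge0$, and $\mathbb EX_i\le1/k$ for all $i$. In such an instance the expected total weight probed by any policy is at most $1$. Most of this section shows how to earn $\mathrm{OPT}-O(\varepsilon)$ in a normalized instance when $k$ exceeds a constant depending on $\varepsilon$. The reduction to this case comes at the end.

**Lemma 5.** *At an additive loss of $2\varepsilon$, we may assume that all weights of a normalized instance are at most $H=1/\varepsilon$.*

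*Proof.* Let $c_i=\mathbb E(X_i-H)_+$, and give $i$ an independent coin that shows heads with probability $c_i/H$. Put $X'_i=H$ on heads and $X'_i=\min\{X_i,H\}$ on tails. Then $\mathbb E[X_i\mid X'_i]\ge X'_i$, because

$$\mathbb E\big[(X_i-H)\mathbf 1\{X'_i=H\}\big]=c_i-\frac{c_i}H\,\mathbb E(H-X_i)_+\ge0.$$

So $X'$ is normalized. By Jensen's inequality, a policy for $X'$ earns at least as much when it is run on $X$ with simulated coins.

Conversely, run an optimal policy for $X$ in the instance $X'$, sampling $X_i$ given $X'_i$. Its set $S$ and the vector $X$ are independent of the coins. Given $S$ and $X$, some coin in $S$ shows heads with probability at least $p-p^2$, where $p=c(S)/H\le\varepsilon$. In that case $f(X'_S)\ge H$. So the conditional expectation of $f(X'_S)$ is at least

$$f(X_S\wedge H\mathbf 1)+(p-p^2)(H-X(S))_+\ \ge\ f(X_S\wedge H\mathbf 1)+c(S)-\varepsilon-\varepsilon X(S).$$

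Finally, $\mathrm{OPT}\le\mathbb E[f(X_S\wedge H\mathbf 1)+c(S)]$ and $\mathbb EX(S)\le1$. ∎

### 4.1 Small and Large Parts

For $b\le1$ with $1/b$ an integer, define

$$r=\frac1{(\varepsilon b)^2},\qquad\gamma=\frac\varepsilon r,\qquad\Gamma=\{\gamma,2\gamma,\dots,H\},\qquad\kappa=\frac{\varepsilon}{H|\Gamma|},$$

$$J=\Big(1+\frac1{b\kappa}\Big)^{|\Gamma|},\qquad\beta=\frac{\varepsilon^2b}J,\qquad a=a(b)=\frac{\varepsilon^8}{rJ}.$$

Let $b_0=1$ and $b_{l+1}=a(b_l)$, and assume $k\ge1/b_{1/\varepsilon}$. Fix an optimal policy $\pi$. The intervals $(b_{l+1},b_l]$ for $0\le l<1/\varepsilon$ are disjoint. Hence, for one of them, the weights that $\pi$ finds in that interval have expected sum at most $\varepsilon$. Call this interval $(a,b]$. The algorithm tries every $l$ and keeps the policy that does best in simulation.

The *small part* of element $i$ is $Z_i=X_i\mathbf 1\{X_i\le a\}$. To define its *large part* $W_i$, first round $X_i\mathbf 1\{X_i>b\}$ down to a multiple of $\gamma$. Then, using private coins, sometimes replace the result by zero, so that the probability of each value in $\Gamma$ is rounded down to a multiple of $\kappa/k$.

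We have $Z_i+W_i\le X_i$. The two roundings cost at most $\gamma/(bk)\le\varepsilon/k$ and $H|\Gamma|\kappa/k=\varepsilon/k$ per probe. So the set $S$ probed by $\pi$ satisfies

$$\mathrm{OPT}\le\mathbb Ef(Z_S\vee W_S)+3\varepsilon.\tag{8}$$

The *type* of $i$ is the distribution of $W_i$. Since $\Pr[W_i\ne0]\le1/(bk)$, there are at most $J$ types. The number $K$ of nonzero large parts found by any policy is stochastically dominated by a binomial variable with parameters $k$ and $1/(bk)$. Therefore

$$\mathbb EK\le\frac1b,\qquad\Pr[K>r]\le\varepsilon,\qquad\mathbb E[HK\,\mathbf 1\{K>r\}]\le\frac Hr\,\mathbb E[K(K-1)]\le\varepsilon.\tag{9}$$

### 4.2 The Core and Its Blocks

Let $\mathcal X$ be the set of vectors with at most $r$ nonzero entries, all in $\Gamma$. It has polynomial size. The *shadow* of a vector $x$ is

$$\mathrm{Sh}(x)=\{i:\theta_i(x)\ge\gamma\}.$$

Inside the shadow, a small part adds nothing to $f(x)$. Outside it, a large part adds almost its full weight.

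Call a type *scarce* if, for some $x\in\mathcal X$, at most $k$ elements of that type lie outside $\mathrm{Sh}(x)$. Call the other types *plentiful*.

We build the *core* $C$ as follows. For each scarce type, add to $C$ one shadow that witnesses its scarcity. At most $Jk$ elements of scarce types now lie outside $C$. As long as some $\mathrm{Sh}(x)$ with $x\in\mathcal X$ contains more than $\varepsilon k$ of the remaining ones, add it to $C$. At the end,

$$\text{for each }x\in\mathcal X,\ \ \mathrm{Sh}(x)\setminus C\text{ has at most }\varepsilon k\text{ elements of scarce types.}\tag{10}$$

The core is a union of at most $2J/\varepsilon$ shadows. For each of them, $a\le\gamma$ and Lemma 1(a, c) give

$$f(x)=f(x\vee a\mathbf 1_{\mathrm{Sh}(x)})\ge f(x)+f(a\mathbf 1_{\mathrm{Sh}(x)})-ra.$$

By subadditivity,

$$f(a\mathbf 1_C)\le 2Jra/\varepsilon\le\varepsilon.\tag{11}$$

Call a nonempty set $P$ *homogeneous* if a random member is nearly as good as any fixed member, in the sense that

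$$\frac1{|P|}\sum_{t\in P}f(x\vee we_t)\ge f(x\vee we_j)-3\gamma\qquad\text{for all }x\in\mathcal X,\ w\in\Gamma,\ j\in P.\tag{12}$$

**Lemma 6.** *There is $\delta>0$, depending only on $\varepsilon$ and $b$, such that every nonempty set $Q$ has a homogeneous subset of size at least $\delta|Q|$. It can be found in polynomial time.*

*Proof.* We use the potential

$$\Phi(P)=\sum_{w\in\Gamma}\min\{f(w\mathbf 1_P),\,(r+1)H\}.$$

Start with $P=Q$, and suppose that (12) fails for some $x,w,j$. The loss from replacing $j$ by $t$ is $\min\{\theta_t(x),w\}-\min\{\theta_j(x),w\}$, which is at most $H$. So it exceeds $2\gamma$ for more than a $\gamma/H$ fraction of the elements $t\in P$. These elements satisfy $\min\{\theta_t(x),H\}>\theta_j(x)+2\gamma$.

Choose $w'\in\Gamma$ between $\theta_j(x)+\gamma$ and $\theta_j(x)+2\gamma$, and let $P'=\{t\in P:\theta_t(x)\ge w'\}$. Then $|P'|\ge(\gamma/H)|P|$. By Lemma 1(a), $f(x\vee w'\mathbf 1_{P'})=f(x)$. In particular, $f(w'\mathbf 1_{P'})\le rH$. By (2),

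$$f(w'\mathbf 1_P)-f(w'\mathbf 1_{P'})\ge f(x\vee w'\mathbf 1_{P'}\vee w'e_j)-f(x\vee w'\mathbf 1_{P'})\ge f(x\vee w'e_j)-f(x)\ge\gamma.$$

Thus $\Phi(P')\le\Phi(P)-\gamma$. Replace $P$ by $P'$ and repeat. The process ends within $d=|\Gamma|(r+1)H/\gamma$ steps, so we can take $\delta=(\gamma/H)^d$. ∎

As long as $C$ has $\lfloor\beta k\rfloor$ unassigned elements of one type, apply Lemma 6 to a set of exactly that many, and declare the resulting subset a *block*. The blocks are disjoint and homogeneous. Each consists of elements of one type and has size between $\delta\beta k/2$ and $\beta k$. At most $J\beta k\le\varepsilon k$ elements of $C$ belong to no block.

### 4.3 The Block Game

Let $\psi$ be the function of Theorem 2 for the elements outside $C$, with weights $Z_i$ and bonuses $h_i=\mathbb EW_i$.

The *block game* has one player. Its state is the union $U$ of the blocks opened so far, together with a vector $x$, initially zero. Opening a block probes all its elements. If some have nonzero large parts, one of these is chosen uniformly at random and its large part is recorded in $x$. The player must keep $|U|\le k$, may stop at any time, and then receives

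$$f(x)+\psi(k-|U|).$$

Let $V$ be the optimal expected payoff. At most $2/(\delta\beta)$ blocks can be opened, so there are polynomially many states. Dynamic programming, with estimates of $\psi$, finds a strategy of value at least $V-O(\varepsilon)$. The next two lemmas show that this game captures the whole problem.

**Lemma 7.** $\mathrm{OPT}\le V+O(\varepsilon)$.

*Proof.* Let $S$ be the set probed by $\pi$, and let $R=|S\cap C|$. By subadditivity,

$$f(Z_S\vee W_S)\le f(W_{S\cap C})+f(a\mathbf 1_C)+f(Z_{S\setminus C})+W(S\setminus C).$$

The last two terms together have expectation $\mathbb E\,\mathrm{val}(S\setminus C)$. By (8), (11) and Theorem 2(i),

$$\mathrm{OPT}\le\mathbb E\big[f(W_{S\cap C})+\psi(k-R)\big]+O(\varepsilon).\tag{13}$$

We construct a player who simulates $\pi$ on virtual weights with the correct distribution. For now we allow $|U|>k$.

**The simulation.** Consider a block $P$ of size $s$ whose large parts are nonzero with probability $q$. Note that $sq\le\beta/b\le1/2$. The player will supply a list of $s$ independent large parts for $P$. The $u$-th probe of $\pi$ in $P$ receives the $u$-th entry, and its full weight is sampled conditionally on that entry. Weights of elements in no block are sampled freely.

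If $q=0$, the list is zero and $P$ is never opened. Otherwise the player draws in advance a position $\nu_P\in[s]$ with

$$\Pr[\nu_P=u]=\frac{q(1-q)^{u-1}}{1-(1-q)^s}.$$

The entries before position $\nu_P$ are zero. When $\pi$ asks for entry $\nu_P$, the player opens $P$. If nothing is recorded, the whole list is zero. If a large part is recorded, it becomes entry $\nu_P$, and the later entries are sampled afresh.

For the analysis, define the lists of unopened blocks in the same way from their unseen weights. Each list has exactly the distribution of $s$ independent draws. By symmetry, the identity of the recorded element is uniform in $P$ and independent of the list. So the virtual run has the true distribution of $\pi$, and we evaluate (13) on it.

**The reward.** From the virtual vector $W_{S\cap C}$, delete the elements that lie in no block. This costs at most $\varepsilon$ in expectation. Next delete all but the first nonzero entry seen in each block. The entries after a first nonzero one have total conditional mean at most $\beta$, so by (9) this costs at most $\beta/b\le\varepsilon$. Runs with more than $r$ nonzero entries contribute at most $\varepsilon$, again by (9).

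Condition on any other virtual run. The player's vector $x$ is obtained from the remaining virtual vector by moving each entry to an independent uniform element of its block. Move the entries one at a time and apply (12). The expected loss is at most $3\gamma r=3\varepsilon$. Hence

$$\mathbb Ef(x)\ge\mathbb Ef(W_{S\cap C})-O(\varepsilon).$$

**The budget.** Condition on all lists and on the virtual run. A block with a nonzero list is opened only if $\pi$ sees a nonzero entry from it. Such blocks have total size at most $K\beta k$.

For blocks with zero lists, the positions $\nu_P$ remain independent, with their original distributions. If $\pi$ probes such a block $u$ times, it is opened with probability at most

$$\frac{uq}{1-(1-q)^s}\le\Big(1+\frac{2\beta}b\Big)\frac us.$$

The total size of these opened blocks therefore has mean at most $(1+2\beta/b)R$ and variance at most $2\beta k^2$. Altogether,

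$$\mathbb E(|U|-R)_+\le\big(3\beta/b+\sqrt{2\beta}\big)k=O(\varepsilon k).$$

Since $\psi$ is non-decreasing and $(1/k)$-Lipschitz, (13) shows that the player's expected payoff is at least $\mathrm{OPT}-O(\varepsilon)$.

Finally, stop the player just before any opening that would make $|U|>k$. More than $k-\beta k$ elements have been probed at that moment. The omitted openings would add at most $\beta+\mathbb E(|U|-k)_+/k$ to $\mathbb Ef(x)$, where $U$ refers to the unstopped player. On the affected runs, stopping raises the $\psi$ term from at most $-(|U|-k)/k$ to at least $0$. The net loss is at most $\beta$. ∎

**Lemma 8.** *A polynomial-time policy with at most $k$ probes earns at least $V-O(\varepsilon)$.*

*Proof.* The policy first plays the block game with the computed strategy. It then runs the policy of Theorem 2(ii) on the elements outside $C$, with budget $m=k-|U|$. We call the probes of this inner policy *requests*.

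Let $y$ be the current vector of large parts of all elements really probed. A request for $i$ is served as follows.

1. Suppose that $y\in\mathcal X$, the type of $i$ is plentiful, and $i$ is either in $\mathrm{Sh}(y)$ or already probed. Then probe instead an unprobed element of the same type outside $\mathrm{Sh}(y)$. One exists, because more than $k$ elements of this type lie outside the shadow.
2. In all other cases, probe $i$ unless it has been probed already.

We report $Z_i$ to the inner policy if $i$ has now been probed. Otherwise we report a fresh sample from the distribution of $Z_i$. Each request causes at most one probe, so the budget is respected.

Let $T$ be the set of requests and $\tilde Z$ the vector of values for reporting. The value $\tilde Z_i$ is fixed the first time that $i$ is probed or requested. At that moment it has the distribution of $Z_i$, independently of the past. Complete $\tilde Z$ by fresh samples on the untouched elements. Given the play of the block game and the coins of the inner policy, $\tilde Z$ then has the correct product distribution. By Theorem 2(ii),

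$$\mathbb E\big[f(\tilde Z_T)+h(T)\big]\ge\mathbb E\,\psi(k-|U|)-O(\varepsilon).\tag{14}$$

Call a request for $i$ *good* if it causes a probe outside the current shadow. That probe has the type of $i$. It therefore raises $f(y)$ by at least $\mathbb E(W_i-\gamma)_+\ge h_i-\varepsilon/k$ in conditional expectation.

While $y\in\mathcal X$, a request that is not good must be for an element of a scarce type in $\mathrm{Sh}(y)\setminus C$. Shadows grow during the run, so (10) allows at most $\varepsilon k$ such requests. By (9), $y$ leaves $\mathcal X$ with probability at most $\varepsilon$. Since $h_i\le1/k$, the final vector $y$ satisfies

$$\mathbb Ef(y)\ge\mathbb Ef(x)+\mathbb Eh(T)-3\varepsilon,\tag{15}$$

where $x$ is the vector recorded in the block game.

An element that was requested but never probed lies in the final shadow, and its reported value is at most $a\le\gamma$. By Lemma 1(a), including these values does not change our earnings. So by Lemma 1(c) we earn at least

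$$f(y\vee\tilde Z_T)\ge f(y)+f(\tilde Z_T)-a\,|\mathrm{supp}\,y|.$$

The subtracted term has expectation at most $a/b\le\varepsilon$. Adding (14) and (15) completes the proof. ∎

It remains to reduce a general instance to a normalized one.

*Proof of Theorem 4.* If $k$ is bounded by a constant depending on $\varepsilon$, there are polynomially many histories, and dynamic programming finds an optimal policy. So let $k$ be large. Put $k_1=\lceil\varepsilon k\rceil$ and $k'=k-k_1\ge(1-2\varepsilon)k$.

The optimum with budget $k'$ is at least $(k'/k)\mathrm{OPT}$. To see this, simulate an optimal policy, carry out a uniformly random set of $k'$ of its $k$ steps, and answer the other steps with fresh samples. The simulated run has the correct distribution and is independent of the chosen steps. By (2), each retained step contributes at least its marginal value in the simulated run.

Our policy begins with $k_1$ greedy probes, each maximizing the expected increase in $f$. Let $z$ be the observed vector. Let $\mu$ be the largest value of $\mathbb E(X_i-\theta_i(z))_+$ among unprobed elements, with $z$ held fixed. The largest expected increase never rises during the greedy steps, so

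$$k_1\,\mathbb E\mu\le\mathbb Ef(z)\le\mathrm{OPT}.$$

If $\mu=0$, nothing more can be gained. Otherwise discard the unprobed elements whose weight never exceeds $\theta_i(z)$. For the others, the oracle determines $\theta_i(z)$. On these remaining elements define

$$X'_i=(X_i-\theta_i(z))_+,\qquad f'(x)=f\Big(z+\sum_i(\theta_i(z)+x_i)e_i\Big)-f(z).$$

Then $f'$ is a submodular selection function. By Lemma 1(a), $f'(te_i)=t$ and $f'(X'_S)=f(z\vee X_S)-f(z)$. Measuring weights and values in units of $\mu k'$ gives a normalized instance with budget $k'$.

Let $\mathrm{OPT}'$ be the optimum of this residual instance, in the original units. After the greedy steps we could still run an optimal policy for budget $k'$ from its beginning, reusing the known weights. Hence $\mathbb E[f(z)+\mathrm{OPT}']\ge(1-2\varepsilon)\mathrm{OPT}$.

Apply Lemmas 5, 7 and 8 to the residual instance, with $\varepsilon^2$ in place of $\varepsilon$. After Lemma 5, all quantities estimated by simulation are polynomially bounded, so polynomially many samples suffice. The total expected earning is at least

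$$(1-2\varepsilon)\mathrm{OPT}-O(\varepsilon^2)\,k'\,\mathbb E\mu\ \ge\ (1-O(\varepsilon))\,\mathrm{OPT}.$$

Rescaling $\varepsilon$ proves the theorem. ∎

## 5 Non-Adaptive Policies: No Approximation Scheme

Theorem 4 has no non-adaptive counterpart.

**Theorem 9.** *There are constants $p,\varepsilon_0>0$ for which the following task is NP-hard. Given a budget $k$ and a graphic matroid whose weights are independently $1$ with probability $p$ and $0$ otherwise, find a non-adaptive policy within a factor $1-\varepsilon_0$ of the best non-adaptive policy.*

*Proof.* For some rational $c\in(0,1)$, given an integer $t$ and a graph $G$ with $N$ vertices and maximum degree $3$, it is NP-hard to distinguish whether the minimum vertex cover has size at most $t$ or at least $t+cN$ [4]. Subdividing every edge twice adds the number of edges to the cover number and at most quadruples $N$. So, after decreasing $c$, we may assume that $G$ has no triangle.

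Add a new vertex adjacent to all vertices of $G$, and take the graphic matroid of the resulting graph. Its triangles correspond to the edges of $G$. Let $k$ be its number of edges minus $t$, and let $p=c/3240$. By monotonicity we need only consider sets of exactly $k$ edges. The value of such a set is $pk$ minus the expected dimension of the cycle space of its edges of weight $1$.

Suppose that $G$ has a cover of size $t$. Omit the edges joining the cover to the new vertex. No triangle remains, and there are at most $2N3^\ell$ cycles of each length $\ell$. The value of this set is at least

$$pk-\sum_{\ell\ge4}2N(3p)^\ell\ \ge\ pk-324Np^4\ =\ pk-cNp^3/10.$$

Each triangle shares an edge with at most four others. So a set containing at least $cN$ triangles contains at least $cN/5$ edge-disjoint ones, and its value is at most $pk-cNp^3/5$. Since $k\le5N/2$, such a set is not within $1-\varepsilon_0$ of the optimum for $\varepsilon_0=cp^2/50$. An approximate solution therefore has fewer than $cN$ triangles.

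Suppose instead that every cover has size at least $t+cN$. Then every set of $k$ edges contains at least $cN$ triangles. Otherwise we would obtain a smaller cover by taking one vertex of $G$ from each omitted edge and from each remaining triangle.

Counting the triangles of an approximate solution thus distinguishes the two cases. ∎

## References

1. A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8), 2016.
2. A. Asadpour, H. Nazerzadeh, and A. Saberi. Stochastic submodular maximization. In *WINE*, 2008.
3. L. M. Ausubel and P. R. Milgrom. Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 1(1), 2002.
4. P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.
5. A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *SODA*, 2011.
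6. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
7. B. Epstein and W. Ma. Selection and ordering policies for hiring pipelines via linear programming. *Operations Research*, 2024.
8. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.
9. H. Fu, J. Li, and P. Xu. A PTAS for a class of stochastic dynamic programs. In *ICALP*, 2018.
10. A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50(6), 1982.
11. R. Kleinberg, B. Waggoner, and E. G. Weyl. Descending price optimally coordinates search. In *EC*, 2016.
12. Y. Liu. A PTAS for non-adaptive stochastic top-k sum under general combinatorial constraints. arXiv:2609.03685, 2026.
13. M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Trans. Amer. Math. Soc.*, 366(3), 2014.
14. K. Murota. *Discrete Convex Analysis.* SIAM, 2003.
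15. D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *EC*, 2021.
16. S. Singla. The price of information in combinatorial optimization. In *SODA*, 2018.
17. M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3), 1979.
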